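\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{latexsym}

\newtheorem{defi}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{\LARGE \bf
Short Proofs for Impulsive Control of G-AIMD Dynamics\\
with Relaxed and Hard Constraints
}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
We give short, self-contained proofs of the main results of Avrachenkov, Piunovskiy and Zhang on impulsive control of Generalized Additive Increase Multiplicative Decrease (G-AIMD) dynamics with the time average $\alpha$-fairness criterion, $\alpha>0$, $\alpha\ne1$. Under the relaxed capacity constraint, for heterogeneous users with growth exponents in $[0,1]$, one antiderivative shows that a threshold policy is optimal. Under the hard constraint, for identical users with growth exponent in $[0,1)$, the index policy reduces to a scalar sequence in which each term is an average of preceding terms. This shows that the policy is asymptotically optimal as the number of users grows. The argument applies to every positive initial state, whereas the original result for nonlinear growth was local.
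\end{abstract}

\section{Introduction}

In Additive Increase Multiplicative Decrease (AIMD), the classical congestion control rule of TCP, a sending rate grows linearly until a signal cuts it by a fixed factor. In Generalized AIMD (G-AIMD) the speed of growth is proportional to a power $\gamma\in[0,1]$ of the rate, so that AIMD is the case $\gamma=0$. The linear model in which one user is cut whenever a shared link fills up was studied in \cite{ABTV,BCFM}.

Avrachenkov, Piunovskiy and Zhang \cite{APZ} asked how to schedule the cuts so as to maximize the time average of the $\alpha$-fairness function \cite{MW}. They obtained two main results. The first, \cite[Thm.~1]{APZ}, is that an explicit threshold policy is optimal when the capacity constraint is imposed on average. Its proof combines a convex analysis of the performance vectors with the single-user theorem of \cite{AHPZ}. That theorem is proved in turn by building a solution of the Bellman equation from infinitely many pieces and verifying it by induction over the pieces.

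The second result, \cite[Thms.~3 and~4]{APZ}, concerns the constraint imposed at all times. For identical users, an index policy in the style of Whittle \cite{W88} is asymptotically optimal, in a sense similar to that of \cite{WW90}. For $\gamma=0$ this is shown for all initial states, using the convergence of powers of a stochastic matrix. For $0<\gamma<1$ it is shown near the steady state, using linearization and the characteristic polynomial of a Leslie matrix. Global stability in the nonlinear case is left open.

Here we prove both results with one-variable calculus, and no outside theorem on control, duality or matrices is used. Section~\ref{sec:model} recalls the model. In Section~\ref{sec:relaxed} we treat the relaxed constraint by means of a function $W$ which no impulse can decrease. Up to sign and an additive constant, $W$ is the first piece of the Bellman function of \cite{AHPZ}, where this property is checked below the threshold. Our observation is that this piece, used on the whole half-line, is all one needs. Potentials built from the best cycle average are also familiar in impulse control of diffusions, see \cite{HSZ}.

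In Section~\ref{sec:hard} we treat the hard constraint for identical users. We show that the gaps between users, measured in units of time, evolve by averaging. This step replaces both matrix arguments of \cite{APZ} and gives global convergence for every $\gamma\in[0,1)$. The eventual cyclic order of the cuts, the formula for the steady state and its Riemann sum limit are already in \cite{APZ}; we derive them again for completeness. The way we pass from averaging to convergence is the classical maximum--minimum argument for Markov chains \cite{Seneta}, and averaging of gaps is also the idea behind desynchronization algorithms \cite{Desync}. Section~\ref{sec:conc} concludes.

\section{Model and problem formulation}
\label{sec:model}

There are $N$ users. Between impulses, the rate of user $k$ obeys
\begin{equation}
\label{eq:flow}
\frac{dx_k}{dt}=a_kx_k^{\gamma_k},
\end{equation}
and an impulse replaces $x_k$ by $b_kx_k$. We write $x_k(t)$ for the rate before any impulses at time $t$. The $\alpha$-fairness function is
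\[
U(x)=\frac{x^{1-\alpha}}{1-\alpha}.
\]
The following is in force throughout.

\begin{assumption}
\label{as:main}
$\alpha>0$, $\alpha\ne1$, and $a_k>0$, $b_k\in(0,1)$, $\gamma_k\in[0,1]$, $x_k(0)>0$ for every $k$.
\end{assumption}

The further condition $2-\alpha-\gamma_k\ne0$ of \cite{APZ} will not be needed.

\begin{defi}
A deterministic policy for one user is a nondecreasing sequence of impulse times in $[0,\infty]$ which tends to infinity. Simultaneous impulses are allowed. A mixed policy chooses at random, at time zero, between two deterministic policies. A policy $u$ assigns a deterministic or mixed policy to each user, and $E^u$ is the corresponding expectation.
\end{defi}

The objective is to maximize
\[
J(u)=\sum_{k=1}^N\liminf_{\tau\to\infty}\frac1\tau E^u\int_0^\tau U(x_k(t))\,dt .
\]
Given a capacity $c>0$, the relaxed constraint is
\begin{equation}
\label{eq:relaxed}
G(u):=\sum_{k=1}^N\limsup_{\tau\to\infty}\frac1\tau E^u\int_0^\tau x_k(t)\,dt\le c,
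\end{equation}
and the hard constraint is
\begin{equation}
\label{eq:hard}
\sum_{k=1}^Nx_k(t)\le c\quad\mbox{for all } t>0.
\end{equation}

\section{Control under the relaxed constraint}
\label{sec:relaxed}

Consider one user and omit the index $k$. The \emph{cycle with peak $\theta$} is the uninterrupted growth from $b\theta$ to $\theta$. By (\ref{eq:flow}), the time average of a function $h$ of the rate over this cycle is
\[
\langle h\rangle_\theta=\frac{\int_{b\theta}^{\theta}h(z)z^{-\gamma}dz}{\int_{b\theta}^{\theta}z^{-\gamma}dz}.
\]
Rescaling $z$ by $\theta$ gives
\begin{equation}
\label{eq:cycle}
\langle U\rangle_\theta=A\,U(\theta),\qquad \langle x\rangle_\theta=B\,\theta,
\end{equation}
with the positive constants
\[
A=\frac{\int_b^1z^{1-\alpha-\gamma}dz}{\int_b^1z^{-\gamma}dz},\qquad
B=\frac{\int_b^1z^{1-\gamma}dz}{\int_b^1z^{-\gamma}dz}.
\]
The \emph{threshold policy} with threshold $\theta$ applies an impulse whenever $x\ge\theta$. After a finite time it repeats the cycle with peak $\theta$, so (\ref{eq:cycle}) gives its long-run averages.

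For $\lambda>0$ put $f(x)=U(x)-\lambda x$. The average $\langle f\rangle_\theta=AU(\theta)-\lambda B\theta$ is concave in $\theta$, and it attains its maximum, denoted by $\rho=\rho(\lambda)$, at
\begin{equation}
\label{eq:thres}
\bar x(\lambda)=\Bigl(\frac{A}{\lambda B}\Bigr)^{1/\alpha}.
\end{equation}
No trajectory can outperform this best cycle by more than a constant.

\begin{lemma}
\label{lem:bound}
For each $\lambda>0$ and $x(0)>0$ there is a constant $C$ such that, for every deterministic policy and every $\tau\ge0$,
\[
I(\tau):=\int_0^\tau\bigl(f(x(t))-\rho\bigr)\,dt\le C.
\]
\end{lemma}

\par\noindent\textit{Proof.}
Let
\[
W(x)=\int_{x(0)}^x\frac{f(z)-\rho}{az^\gamma}\,dz,\qquad x>0.
\]
The inequality $\langle f\rangle_\theta\le\rho$ says exactly that $W(\theta)\le W(b\theta)$. Thus no impulse decreases $W(x(t))$, while between impulses its derivative is $f(x(t))-\rho$. Hence
\begin{equation}
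\label{eq:IW}
I(t)\le W(x(t)),\qquad t\ge0.
\end{equation}

It remains to deal with very small and very large rates. The function $f$ increases up to $z_0=\lambda^{-1/\alpha}$ and decreases afterwards. So $f(x)\le\langle f\rangle_{x/b}\le\rho$ for $x\le bz_0$, and $f(x)\le\langle f\rangle_x\le\rho$ for $x\ge z_0/b$. Take a compact interval $K\subset(0,\infty)$ containing $bz_0$, $z_0/b$ and $x(0)$, and put $C=\max_KW$. Let $\tau'=\sup\{t\le\tau:x(t)\in K\}$. By (\ref{eq:IW}) and the continuity of $I$, we have $I(\tau')\le C$. Since $f\le\rho$ outside $K$, we also have $I(\tau)\le I(\tau')$.
$\hfill\Box$

\medskip
We restore the user index and obtain the first main result.

\begin{theorem}
\label{thm:relaxed}
Under Assumption~\ref{as:main}, let $u^*$ be the policy in which user $k$ applies the threshold $\bar x_k(\lambda^*)$, where
\begin{equation}
\label{eq:mult}
\lambda^*=\Bigl(\frac1c\sum_{k=1}^NA_k^{1/\alpha}B_k^{1-1/\alpha}\Bigr)^{\alpha}.
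\end{equation}
Then $G(u^*)=c$, and $J(u)\le J(u^*)$ for every policy $u$ satisfying either (\ref{eq:relaxed}) or (\ref{eq:hard}). In particular, $u^*$ is optimal under the relaxed constraint. If $b_k=b$ and $\gamma_k=\gamma$ for all $k$, then
\[
\lambda^*=(N/c)^\alpha AB^{\alpha-1},\qquad \bar x_k(\lambda^*)=\frac{c}{NB}.
\]
\end{theorem}

\par\noindent\textit{Proof.}
By (\ref{eq:cycle}), (\ref{eq:thres}) and (\ref{eq:mult}), $G(u^*)=\sum_kB_k\bar x_k(\lambda^*)=c$. Therefore $J(u^*)=R+\lambda^*c$, where $R=\sum_k\rho_k(\lambda^*)$. For any policy $u$, we sum Lemma~\ref{lem:bound} over the users and take expectations:
\begin{align*}
&\sum_k\frac1\tau E^u\int_0^\tau U(x_k(t))\,dt\\
&\qquad\le R+\frac{\lambda^*}{\tau}E^u\int_0^\tau\sum_kx_k(t)\,dt+\frac1\tau\sum_kC_k.
\end{align*}
Under either constraint, the upper limit of the right side is at most $R+\lambda^*c$. The lower limit of the left side is at least $J(u)$. The last two formulas follow by substitution.
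$\hfill\Box$

\begin{remark}
Evaluating the integrals in $A_k$ and $B_k$ gives the threshold and the multiplier of \cite[Thm.~1(c)]{APZ}, apart from one misprint. For $\gamma_k=1$ the summand in (\ref{eq:mult}) is
\[
\Bigl(\frac{1-b_k^{1-\alpha}}{1-\alpha}\Bigr)^{1/\alpha}\frac{(1-b_k)^{(\alpha-1)/\alpha}}{-\ln b_k}.
\]
In the arXiv version of \cite{APZ}, the general formula has the opposite sign in the exponent of $1-b_k$, while the homogeneous formula agrees with ours.
\end{remark}

\begin{remark}
Parts (a) and (b) of \cite[Thm.~1]{APZ} are auxiliary statements about the product $\Omega$ of the convex hulls of the curves $\{(-A_kU(\theta),B_k\theta):\theta>0\}$. We did not need them, and they are immediate. The set $\Omega$ is convex by definition, the two objectives are sums of coordinates and hence linear, and small thresholds give a strictly feasible point.
\end{remark}

\section{Index policy under the hard constraint}
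\label{sec:hard}

Inverting (\ref{eq:thres}) gives the index $\lambda_k(x)=A_k/(B_kx^\alpha)$, which decreases in $x$. The \emph{index policy} $u_{ind}$ of \cite{APZ} sends an impulse to a user of smallest index whenever the total rate reaches $c$. Ties may be broken in any way.

In this section, as in \cite{APZ}, the users are identical:
\begin{equation}
\label{eq:hom}
a_k=a,\quad b_k=b,\quad\gamma_k=\gamma\in[0,1)\quad\mbox{for all }k.
\end{equation}
The policy then cuts a largest rate, so each impulse lowers the total by at least $(1-b)c/N$. If the initial total exceeds $c$, the rule is repeated at time zero, and finitely many impulses bring the total below $c$. We may thus assume that $\sum_kx_k(0)\le c$.

\subsection{Convergence to the steady state}

Let $t_1<t_2<\cdots$ be the impulse times, and let $\tilde x^{(n)}$ be the vector of rates just before the impulse at $t_n$, listed from largest to smallest. Put $\beta=b^{1-\gamma}\in(0,1)$ and
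\[
q(v)=\bigl(1-(1-\beta)v\bigr)^{\frac1{1-\gamma}},\qquad
\theta_N=\frac{c}{\sum_{i=0}^{N-1}q(i/N)}.
\]

\begin{theorem}
\label{thm:conv}
Suppose (\ref{eq:hom}) holds. For every positive initial state, $\tilde x^{(n)}$ converges to
\[
\tilde x^*=\theta_N\Bigl(q(0),\,q\bigl(\tfrac1N\bigr),\dots,q\bigl(\tfrac{N-1}N\bigr)\Bigr),
\]
which is the only fixed point of the map $\tilde x^{(n)}\mapsto\tilde x^{(n+1)}$.
\end{theorem}

\par\noindent\textit{Proof.}
\emph{Step 1: the users take turns.}
The total rate grows at speed at most $Nac^\gamma$, and each impulse lowers it by at least $(1-b)c/N$. Hence $\Delta_n:=t_{n+1}-t_n\ge\delta$ for some fixed $\delta>0$. Every user is cut infinitely often, since otherwise its rate would exceed $c$.

The function $\varphi(y)=(a(1-\gamma)y)^{1/(1-\gamma)}$, $y>0$, solves (\ref{eq:flow}) and satisfies $\varphi(\beta y)=b\varphi(y)$. Write a rate at time $t$ as $\varphi(t-s)$, and call $s$ the \emph{origin} of the user and $t-s$ its \emph{age}. The origin is constant between impulses, and an impulse at time $t$ raises it to $\beta s+(1-\beta)t$.

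The user cut at $t_n$ has the smallest origin, say $s_n$. Origins never decrease, so $s_n$ is nondecreasing, and the new origins $\beta s_n+(1-\beta)t_n$ increase strictly with $n$. Once all users have been cut, the smallest origin therefore belongs to the user whose last impulse is the oldest. From then on the users are cut in cyclic order. Thus, for large $n$, the origins just before $t_n$ are $s_n,\dots,s_{n+N-1}$, and
\begin{gather}
s_{n+N}=\beta s_n+(1-\beta)t_n,\label{eq:rec}\\
\sum_{i=0}^{N-1}\varphi(t_n-s_{n+i})=c.\label{eq:full}
\end{gather}

\emph{Step 2: the gaps are averaged.}
Let $d_n=s_{n+1}-s_n$. Subtract (\ref{eq:rec}) and (\ref{eq:full}) from the same equations for $n+1$, using the mean value theorem in (\ref{eq:full}):
\begin{gather}
d_{n+N}=\beta d_n+(1-\beta)\Delta_n,\label{eq:gap}\\
\sum_{i=0}^{N-1}\varphi'(\eta_{n,i})\,(\Delta_n-d_{n+i})=0.\label{eq:mvt}
\end{gather}
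For $n\ge2$, all ages just before $t_n$ lie in $[\delta,\varphi^{-1}(c)]$, and hence so do the intermediate points $\eta_{n,i}$. On this interval $\varphi'$ lies between two positive constants. By (\ref{eq:mvt}), $\Delta_n$ is a convex combination of $d_n,\dots,d_{n+N-1}$ with weights bounded away from zero. By (\ref{eq:gap}), so is $d_{n+N}$, with all weights at least some $\varepsilon>0$ independent of $n$.

Let $M_n$ and $m_n$ be the largest and the smallest of $d_n,\dots,d_{n+N-1}$. For large $n$, it follows that $M_n$ is nonincreasing, that $m_n$ is nondecreasing, and that
\[
d_{n+N}\le(1-\varepsilon)M_n+\varepsilon m_n.
\]
Denote the limits by $M\ge m$. Since $\limsup d_n=M$, we get $M\le(1-\varepsilon)M+\varepsilon m$. Hence $M=m$, and $d_n$ has a limit $d$.

\emph{Step 3: the limit.}
By (\ref{eq:rec}),
\[
t_n-s_n=\frac{s_{n+N}-s_n}{1-\beta}\ \longrightarrow\ Y:=\frac{Nd}{1-\beta}.
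\]
So the ages $t_n-s_{n+i}$ tend to $Y-id$, and the rates tend to $\varphi(Y-id)=\varphi(Y)q(i/N)$. Now (\ref{eq:full}) gives $\varphi(Y)=\theta_N$.

In the limiting state, an impulse changes the age $Y$ to $\beta Y=Y-Nd$, and the same set of ages recurs after time $d$. So $\tilde x^*$ is a fixed point. It attracts every state, so there is no other.
$\hfill\Box$

\begin{remark}
\label{rem:stable}
The fixed point is also stable in the sense of Lyapunov. If $\tilde x^{(1)}$ is near $\tilde x^*$, its ages satisfy $y_1>\dots>y_N>\beta y_1$, so the cyclic order holds from the start. The first $N$ gaps $y_1-y_2,\dots,y_N-\beta y_1$ are near $d$, and averaging keeps all later gaps between their minimum and maximum. By Step~3, the ages are fixed linear functions of $N$ consecutive gaps, so they stay near their limits. Thus, under (\ref{eq:hom}), $\tilde x^*$ is globally asymptotically stable. This answers the first question in \cite[Sec.~V]{APZ} for identical users.
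\end{remark}

\subsection{Asymptotic optimality}

By Theorem~\ref{thm:relaxed}, $J(u^*)$ is an upper bound for all policies obeying the hard constraint. The second main result is that the index policy approaches this bound.

\begin{theorem}
\label{thm:asym}
Suppose Assumption~\ref{as:main} and (\ref{eq:hom}) hold, and let $c=c_0N$ with $c_0>0$ fixed. Then $J(u^*)/N=A\,U(c_0/B)$ for every $N$, and
\[
\frac1NJ(u_{ind})=\frac1NJ(u^*)+O\Bigl(\frac1N\Bigr),\qquad N\to\infty,
\]
uniformly over all positive initial states.
\end{theorem}

\par\noindent\textit{Proof.}
The value of $J(u^*)$ follows from Theorem~\ref{thm:relaxed} and (\ref{eq:cycle}). By Theorem~\ref{thm:conv}, under $u_{ind}$ the successive growth phases of each user start at rates tending to $b\theta_N$ and end at rates tending to $\theta_N$. Their durations, and the integrals of $U$ over them, converge to those of the cycle with peak $\theta_N$. Hence $J(u_{ind})/N=A\,U(\theta_N)$, whatever the initial state.

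During a cycle with peak $\varphi(Y)$, the age runs from $\beta Y$ to $Y$ at unit speed, so (\ref{eq:cycle}) gives $B=\int_0^1q(v)\,dv$. As $q$ decreases from $1$ to $b$ on $[0,1]$, its left Riemann sum satisfies
\[
B\le\frac1N\sum_{i=0}^{N-1}q(i/N)=\frac{c_0}{\theta_N}\le B+\frac{1-b}{N}.
\]
Thus $\theta_N=c_0/B+O(1/N)$, and the claim follows because $U$ is smooth at $c_0/B$.
$\hfill\Box$

\medskip
For $\gamma=0$, Theorems~\ref{thm:conv} and~\ref{thm:asym} give \cite[Thms.~2 and~3]{APZ}. For $\gamma\in[0,1)$, Theorem~\ref{thm:asym} gives \cite[Thm.~4]{APZ} without the requirement that the initial state be close to the steady state.

\section{Conclusion and future research}
\label{sec:conc}

The results of \cite{APZ} rest on two elementary facts. No impulse decreases the antiderivative $W$, which makes a threshold policy optimal under the relaxed constraint. For identical users with $\gamma<1$, the index policy averages the gaps between origins, which yields global stability and asymptotic optimality. The second argument needs the users to share one growth curve, and it needs $\beta<1$. It therefore covers neither heterogeneous users nor the case $\gamma=1$, where \cite{APZ} notes that stability fails. The questions raised in \cite{APZ} about the index policy for heterogeneous users and about several constraints are not settled here.

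\end{document}
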